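# Tight Memory Bounds for Optimizing a Quantile from All Initial States of an MDP with Ordinal Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with ordinal rewards, a quantile of the discounted reward frequencies is maximized by a stationary deterministic policy, but that policy depends on the initial state. We determine how much memory a single controller needs to serve all initial states, when the quantile order $\tau$ may be relaxed to $\tau+\varepsilon$. For $n$ reward levels and discount factor $\beta$, the worst-case number of memory states is
$$\Theta\left(\min\left\{n,\ \frac{\log(2+\varepsilon n)}{\varepsilon},\ \frac{1}{\varepsilon(1-\beta)}\right\}\right).$$
This holds for every fixed $\tau\in(0,1)$, all $\beta\ge 3/4$ and all $0<\varepsilon\le\min\{\tau,1-\tau\}/320$, the worst case being over finite MDPs of any size. The lower bound applies to randomized controllers. The upper bound is attained by a deterministic controller that serves every $\tau$. It comes from a compressed value iteration whose rounding errors do not accumulate.

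## 1 INTRODUCTION

A convenient feature of standard Markov decision processes (MDP) is that one decision rule is optimal wherever the process starts [10]. A planner can compute it once and store one action per state. This feature may be lost when rewards are only ranked, so that expected sums must be replaced by an ordinal criterion.

Weng [13] proposed to value a policy by a quantile of the discounted frequencies with which it collects the $n$ ordinal rewards. He proved that each initial state has an optimal stationary deterministic policy, and showed by an example that different initial states may disagree. His linear programs provide one policy per target reward. All initial states can therefore be served by storing $n-1$ policies and remembering which one is being followed. Since $n$ can be as large as the number of state-action pairs, this is expensive. We ask how far it can be improved.

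Most later work concerns quantiles of the value of a whole history [3, 5, 6, 7], while Xia and Pan [14] also treat steady-state rewards in ergodic MDPs. In [5, 6, 7], the state is augmented with a risk level, which is discretized for computation. The usual error bounds for such discretizations add up one rounding error per step, and so grow with the horizon (see, e.g., [8]). Memory lower bounds are known when many percentile constraints must hold together [11]. We know of no earlier tight memory bound for approximating one quantile from all initial states.

Our main result is the bound displayed in the abstract. Its first and third terms are easy upper bounds: one stores every target, or rounds on a uniform grid. We contribute the second upper bound, which is independent of the horizon, and a lower bound matching the minimum of the three. For the median and a fixed small $\varepsilon$, this means that $\Theta(\log n)$ memory states are necessary and sufficient when $\beta$ is unrestricted. When $n$ is unrestricted and $\beta\ge3/4$, no controller improves on the uniform grid by more than a constant factor in the worst case. The hard MDPs are explicit, but their number of states can be exponential in $n$.

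Several ideas are borrowed. Dividing an error budget among the scales of a dyadic hierarchy is the principle of the q-digest [12] and of offline algorithms for incremental shortest paths [4, 9]. Our rounding operator composes a min-plus and a max-plus map, as do the projectors of [1]. Our lower bound repeatedly acts where the controller has stored nothing, in the spirit of the lower bound for quantile summaries in [2]. That result concerns comparison-based streaming algorithms. It does not cover our controllers, which know the entire MDP and its finite reward scale in advance.

Section 2 recalls the model. Section 3 introduces controllers and two reductions. Section 4 proves the upper and lower bounds, and Section 5 shows how to compute the controller.

## 2 BACKGROUND

Write $[n]=\{1,\dots,n\}$. An *MDP with ordinal rewards* (ORMDP) has finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, and rewards $r\colon S\times A\to[n]$. We call the elements of $[n]$ *levels*. They record only the position of a reward on an ordered scale, and some may be unused. In examples the number of actions varies with the state, which can be arranged by duplicating actions. A *sink of level $k$* is an absorbing state with reward $k$.

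Fix a discount factor $\beta\in[0,1)$. A policy $\pi$, possibly randomized and history-dependent, induces from state $s$ the decumulative distribution
$$G^\pi_s(k)=(1-\beta)\sum_{t\ge0}\beta^t\,{\Pr}^\pi_s\big(r(s_t,a_t)\ge k\big).$$
For a nonincreasing $G$ with $G(1)=1$, the *$\tau$-quantile* is
$$Q^\tau(G)=\max\{k: G(k)\ge1-\tau\}.$$
This is the upper quantile $Q_+^\tau$ of [13]. The other conventions considered there lie between the lower quantile $Q^\tau_-$ and $Q^\tau_+$, and $Q_+^\tau\le Q_-^{\tau'}$ whenever $\tau<\tau'$. Adopting one of them would change $\tau$ and $\varepsilon$ in our approximation bounds by arbitrarily small amounts.

**Optimal values.** Let $V(s,k)=\max_\pi G^\pi_s(k)$. The best $\tau$-quantile attainable from $s$ is $Q^\tau(V(s,\cdot))$. For $x\colon S\times[n]\to\mathbb R$, define
$$(Bx)(s,k)=\max_{a\in A}\Big[(1-\beta)\mathbf 1[r(s,a)\ge k]+\beta\sum_{s'}T(s,a,s')\,x(s',k)\Big].$$
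For each $k$ this is the Bellman operator of a standard MDP, so $BV=V$ [10]. The operator $B$ is monotone. It preserves the properties of being nonincreasing in $k$ and of taking values in $[0,1]$. If $p$ depends only on $k$, then $B(x-p)=Bx-\beta p$.

## 3 CONTROLLERS FOR ALL INITIAL STATES

A *controller with $m$ memory states* keeps a value $j\in[m]$. In state $s$, it draws an action $a$ from a distribution depending on $(s,j)$. On arrival in $s'$, it draws its new memory state from a distribution depending on $(s,j,a,s')$. It is *deterministic* if all these distributions are point masses. Let $G_{s,j}$ be its decumulative distribution when started in $s$ with memory $j$, and let
$$U(s,k)=\max_{j\in[m]}G_{s,j}(k).$$

The controller is *$(\tau,\varepsilon)$-optimal* if every state $s$ has an initial memory state $j$ such that
$$Q^{\tau+\varepsilon}(G_{s,j})\ge \max_\pi Q^\tau(G^\pi_s).$$
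Equivalently, for all $s$ and $k$,
$$V(s,k)\ge1-\tau\quad\Longrightarrow\quad U(s,k)\ge1-\tau-\varepsilon. \tag{1}$$
Allowing a random initial memory state would give the same condition. We denote by $M_\tau(n,\beta,\varepsilon)$ the least $m$ such that every ORMDP with $n$ levels and discount factor $\beta$ has a $(\tau,\varepsilon)$-optimal controller with $m$ memory states.

A *step* of a nonincreasing function on $[n]$ is a maximal interval on which it is constant. The first lemma turns functions with few steps into small controllers.

**Lemma 1.** *Suppose that $x\le Bx$ and that every $x(s,\cdot)$ is nonincreasing with at most $m$ steps. Then some deterministic controller with $m$ memory states satisfies $U\ge x$.*

*Proof.* Let $R(s)$ be the set of right ends of the steps of $x(s,\cdot)$. In state $s$, the memory holds the index of a *target* $k\in R(s)$. The controller plays an action attaining $(Bx)(s,k)$. On arrival in $s'$, it replaces $k$ by the least $k'\in R(s')$ with $k'\ge k$. Thus $x(s',k')=x(s',k)$.

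Identify memory states with targets, and let $d$ be the maximum of $x(s,k)-G_{s,k}(k)$ over all $s$ and $k\in R(s)$. Then
$$G_{s',k'}(k)\ge G_{s',k'}(k')\ge x(s',k)-d.$$
Conditioning on the first transition gives $G_{s,k}(k)\ge(Bx)(s,k)-\beta d\ge x(s,k)-\beta d$. Hence $d\le\beta d$, and $d\le0$. For a level $k\notin R(s)$, start with the right end of the step containing $k$. □

The second lemma shows that a loss at any state and level can be exposed at one prescribed quantile order. From now on, $\tau\in(0,1)$ and $\kappa=\min\{\tau,1-\tau\}$.

**Lemma 2.** *Let $\beta\ge3/4$, and consider an ORMDP with sinks of levels $1$ and $n$. For any state $s$ and level $k\ge2$, one can add a state $s^+$, with one action and no incoming transition, such that $V(s^+,k)=1-\tau$ and every controller satisfies*
$$U(s^+,k)\le1-\tau-\frac{\beta\kappa}{2}\big(V(s,k)-U(s,k)\big).$$

*Proof.* The state $s^+$ moves to $s$ with probability $\kappa/2$.

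If $\tau\ge1/2$, it has reward $1$. It moves to the sink of level $n$ with probability $\kappa/\beta-\kappa V(s,k)/2$, and to the sink of level $1$ with the remaining probability. Then $V(s^+,k)=\kappa=1-\tau$.

If $\tau<1/2$, it has reward $n$. It moves to the sink of level $1$ with probability $\kappa/\beta-\kappa(1-V(s,k))/2$, and to the sink of level $n$ with the remaining probability. Then $1-V(s^+,k)=\kappa=\tau$.

The remaining probability is nonnegative because $\kappa/2+\kappa/\beta\le11/12$. In both cases, the continuation from $s$ has weight $\beta\kappa/2$ and all other contributions are independent of the policy. This gives the inequality. □

For $\varepsilon=0$, storing a policy for each level $k\ge2$ cannot be improved.

**Example 1.** *Let $n\ge2$ and $\beta\ge3/4$. A state $s$ has reward $1$ and actions $2,\dots,n$. Action $k$ leads to the sink of level $k$ with probability $1/k$, and to the sink of level $1$ otherwise. For $k\ge2$, the value $V(s,k)=\beta/k$ is attained only by playing $k$ with probability one. After Lemma 2 is applied to each $k\ge2$, a $(\tau,0)$-optimal controller must attain all these values. Thus $M_\tau(n,\beta,0)=n-1$.*

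## 4 MEMORY BOUNDS

Throughout this section, $0<\varepsilon\le1$ and
$$\Lambda=\min\left\{n,\ \frac{\log_2(2+\varepsilon n)}{\varepsilon},\ \frac1{\varepsilon(1-\beta)}\right\}.$$

### 4.1 Upper Bound

The controller of Lemma 1 may lose a little each time it raises its target. To prevent these losses from adding up, we give each level an error allowance that is the same in all states. Set
$$D=\lceil\log_2(2+\varepsilon n)\rceil\ge2,\qquad \delta=\varepsilon/D.$$
The *rank* $\rho(k)$ of level $k$ is the largest $i\le D$ such that $2^i$ divides $n-k$. Its *allowance* is
$$p(k)=\delta\,(D-\rho(k))\in[0,\varepsilon].$$
In particular, $\rho(n)=D$ and $p(n)=0$. For a nonincreasing $x\colon[n]\to[0,1]$, define $\Pi x$ by
$$y(j)=\min_{i\le j}\big(x(i)+p(i)\big),\qquad (\Pi x)(k)=\max_{j\ge k}\big(y(j)-p(j)\big). \tag{2}$$

**Lemma 3.** *The operator $\Pi$ is monotone and has the following properties.*

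*(a) $\Pi x$ is nonincreasing and $0\le\Pi x\le x$.*

*(b) If $v\colon[n]\to\mathbb R$ is nonincreasing and $x\ge v-p$, then $\Pi x\ge v-p$.*

*(c) $\Pi x$ has at most $5D/\varepsilon$ steps.*

*Proof.* Monotonicity in $x$ and in $k$ is immediate from (2). We have $(\Pi x)(k)\ge y(n)\ge0$. For $j\ge k$, we also have $y(j)-p(j)\le x(j)\le x(k)$. This proves (a).

Under the assumption of (b), $x(i)+p(i)\ge v(i)\ge v(j)$ for all $i\le j$. Hence $y\ge v$, and $\Pi x\ge y-p\ge v-p$.

For (c), note that $y$ is nonincreasing with values in $[0,2]$. Let $k_1<\dots<k_q=n$ be the right ends of the steps of $\Pi x$. By (2), the value of $y-p$ at $k_l$ is strictly greater than all its later values. Thus
$$y(k_l)-y(j)>\delta\big(\rho(j)-\rho(k_l)\big)\qquad\text{for all }j>k_l. \tag{3}$$
We classify the pairs $(k_l,k_{l+1})$ by their ranks.

If the rank increases by $d$, then (3) shows that $y$ drops by more than $d\delta$ across the pair. Let $P$ be the sum of these increases.

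If both ranks equal some $i<D$, then $n-k_l$ and $n-k_{l+1}$ are distinct odd multiples of $2^i$. Some level $j$ between $k_l$ and $k_{l+1}$ therefore has rank greater than $i$. By (3), $y$ drops by more than $\delta$ across the pair. If there are $Z$ such pairs, we obtain $\delta(P+Z)\le2$.

The last rank $\rho(k_q)=D$ is maximal, so the decreases of rank sum to at most $P$. Consequently, at most $2P+Z\le4D/\varepsilon$ pairs have unequal ranks or equal ranks below $D$.

In each remaining pair both ranks equal $D$, so $k_{l+1}-k_l\ge2^D\ge\varepsilon n$. There are at most $1/\varepsilon$ such pairs. Altogether, $q\le1+(4D+1)/\varepsilon\le5D/\varepsilon$. □

By (b), an approximation that is within the allowance stays within it after rounding. The Bellman operator has the same property, so the two can be alternated indefinitely. Applying $\Pi$ separately in each state, define
$$x_0=0,\qquad x_{t+1}=\Pi Bx_t. \tag{4}$$

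**Lemma 4.** *For every $t$, we have $x_t\le x_{t+1}\le Bx_t$ and $x_t\ge V-\beta^t-p$.*

*Proof.* All iterates are nonincreasing in $k$ and take values in $[0,1]$. Since $x_1\ge x_0$ and $\Pi B$ is monotone, $x_t\le x_{t+1}$. Lemma 3(a) gives $x_{t+1}\le Bx_t$.

The last inequality holds for $t=0$. If it holds for $t$, then
$$Bx_t\ge V-\beta^{t+1}-\beta p\ge(V-\beta^{t+1})-p.$$
Apply Lemma 3(b) in each state $s$, with $v=V(s,\cdot)-\beta^{t+1}$. □

**Theorem 1.** *For all $\beta\in[0,1)$ and $\varepsilon\in(0,1]$, every ORMDP with $n$ levels has a deterministic controller with at most $10\Lambda$ memory states such that $U\ge V-\varepsilon$. This controller is $(\tau,\varepsilon)$-optimal for every $\tau$.*

*Proof.* For each term of $\Lambda$, we give a function $x\ge V-\varepsilon$ to which Lemma 1 applies.

For the first term, take $x=V$, which has at most $n$ steps in each state.

For the second, take $x=\lim_t x_t$. Lemma 4 gives $x\le Bx$ and $x\ge V-p$. The number of steps cannot increase in the limit, so it is at most $5D/\varepsilon\le10\log_2(2+\varepsilon n)/\varepsilon$.

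For the third, put $g=\varepsilon(1-\beta)$ and $x=g\lceil V/g\rceil-\varepsilon$. This function has at most $3/g$ steps in each state, and
$$V-\varepsilon\le x\le V-\beta\varepsilon=B(V-\varepsilon)\le Bx.$$
The last assertion follows from (1). □

### 4.2 Lower Bound

We construct a layered ORMDP in which each action is best for a different interval of levels. A controller with little memory must neglect most actions in each state. The preceding layer offers a bonus on precisely the neglected actions. For the controller, this bonus only makes up for the loss that follows. A policy that keeps playing the same action collects the bonuses and suffers no such loss.

A bonus at one level also benefits all lower levels, so the intervals must be renewed at each layer. We renew them by a doubling rule, which multiplies the number of levels by only a constant per layer.

**Cells and profiles.** Fix integers $K,L\ge1$, and put
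$$W=4^L,\qquad n=3KW,\qquad \eta=\frac1{8KL},\qquad \theta=\frac1{L+1},\qquad \gamma=\frac{L\eta}2=\frac1{16K}.$$
Divide $[n]$ into $K$ consecutive blocks of $3W$ levels. For each *layer* $t=0,\dots,L$, the set of *positions* is
$$C_t=\{c\in\mathbb Z: W-2^{-t}W<c\le2W\}\subseteq[2W].$$
Given $t$ and $c\in C_t$, define for $b\in[K]$ and $i\in[L]$
$$e_{b,0}=3W(b-1)+c,\qquad e_{b,i}=e_{b,0}+2^{L-t+i}.$$
These levels all belong to block $b$. The *cells* $I_{b,i}=(e_{b,i-1},e_{b,i}]$ are pairwise disjoint and do not contain level $1$. The *profile* of $(t,c)$ is
$$\psi(k)=1-\sum_{b=1}^K\Big(4L\eta\,\mathbf 1[k>e_{b,0}]+\eta\sum_{i=1}^L\mathbf 1[k>e_{b,i}]\Big).$$
It satisfies $\psi\ge3/8\ge3L\eta$. On $I_{b,i}$ it takes the value
$$h_{b,i}=1-5L\eta(b-1)-4L\eta-(i-1)\eta,$$
which does not depend on $(t,c)$.

**Lemma 5.** *Let $t\ge1$, $c\in C_t$, $i\in[L]$ and $c'=c-2^{L-t+i}$. Then $c'\in C_{t-1}$. Moreover, with primes marking the objects attached to $(t-1,c')$:*

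*(a) for every $b$, $e'_{b,i}=e_{b,i}$ and $(e_{b,0},e_{b,i}]\subseteq I'_{b,i}$;*

*(b) $\psi'\le\psi+\eta$.*

*Proof.* Since $2^{L-t+i}\le2^{-t}W$, we have $c'\in C_{t-1}$. For $j\in[L]$,
$$e'_{b,j}=e_{b,0}-2^{L-t+i}+2^{L-t+j+1}.$$
Hence $e'_{b,i}=e_{b,i}$, and $e'_{b,i-1}=e_{b,0}$ if $i\ge2$. For $i=1$, we use $e'_{b,0}<e_{b,0}$. This proves (a).

Let $k$ belong to block $b$. The other blocks contribute equally to $\psi(k)$ and $\psi'(k)$. Within block $b$, we have $e'_{b,0}\le e_{b,0}$ and $e'_{b,j}\le e_{b,j+1}$ for $1\le j<L$. Thus every drop of $\psi$ before $k$ is matched by an equal drop of $\psi'$, except possibly the drop of size $\eta$ at $e_{b,1}$. This proves (b). □

**The ORMDP.** A *bonus table* for layer $t\ge1$ is a map $\sigma_t\colon C_t\times[K]\times[L]\to\{0,1\}$. The states of layer $t$ are all tuples $(t,c,\sigma_1,\dots,\sigma_t)$ with $c\in C_t$. The actions are the pairs $(b,i)\in[K]\times[L]$. They have the following effects, where $e_{b,i}$ refers to the current pair $(t,c)$.

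- In layer $0$, action $(b,i)$ *stops*. The *outcome* is $e_{b,i}$ with probability $h_{b,i}$, and $1$ otherwise.
- In layer $t\ge1$, it moves with probability $1-\theta$ to $(t-1,\,c-2^{L-t+i},\,\sigma_1,\dots,\sigma_{t-1})$. With probability $\theta$ it stops. Given that it stops, the outcome is $e_{b,i}$ with probability $h_{b,i}+\gamma\sigma_t(c,b,i)<1$, and $1$ otherwise.

Stopping in layer $t$ with outcome $k$ means moving to a waiting state $w(t,k)$. For $t\ge1$, this state leads to $w(t-1,k)$, and $w(0,k)$ is a sink of level $k$. Every reward outside the sinks is $1$. From a state $s$ of layer $t$, a sink is reached after exactly $t+1$ transitions. Therefore
$$G_s^\pi(k)=\beta^{t+1}\,{\Pr}^\pi_s(\text{outcome}\ge k)\qquad(k\ge2). \tag{5}$$
Finally, we add the state of Lemma 2 for every state of layer $L$ and every level $k\ge2$.

**Selecting the tables.** The ORMDP is now fixed and contains all sequences of bonus tables. Consider any controller for it with $m$ memory states. We select one sequence of tables by induction.

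Once $\sigma_1,\dots,\sigma_t$ are selected, write $s(t,c)=(t,c,\sigma_1,\dots,\sigma_t)$. Call an action *favored at $(t,c)$* if some memory state plays it in $s(t,c)$ with probability greater than $1/2$. At most $m$ actions are favored at each $(t,c)$. For $t=1,\dots,L$ in turn, select $\sigma_t$ by
$$\sigma_t(c,b,i)=1\iff(b,i)\text{ is not favored at }(t-1,\,c-2^{L-t+i}). \tag{6}$$
Let $u_{t,c}(k)$ be the maximum, over initial memory states, of the probability that the controller obtains an outcome at least $k$ from $s(t,c)$.

**Lemma 6.** *Let $\psi$ be the profile of $(t,c)$. For every $k\ge2$, we have $u_{t,c}(k)\le\psi(k)$. If $k\in I_{b,i}$ and $(b,i)$ is not favored at $(t,c)$, then $u_{t,c}(k)\le\psi(k)-\eta/2$.*

*Proof.* We argue by induction on $t$. Fix a memory state and an action $(b,i)$, and write $h=h_{b,i}$. Let $z(k)$ be the probability of an outcome at least $k$, given that this action is played in $s(t,c)$. We show that, for $k\ge2$,
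$$z(k)\le\psi(k)-\eta\,\mathbf 1[k\notin I_{b,i}]. \tag{7}$$
Averaging (7) over the action gives the first assertion. It also gives the second, because cells are disjoint and an action that is not favored is played with probability at most $1/2$ in every memory state.

For $t=0$, we have $z(k)=h\,\mathbf 1[k\le e_{b,i}]$. The profile equals $h$ on $I_{b,i}$, is at least $h+\eta$ to its left, and is at least $\eta$ to its right. Thus (7) holds.

For $t\ge1$, put $c'=c-2^{L-t+i}$, $u'=u_{t-1,c'}$ and $\sigma=\sigma_t(c,b,i)$. However the memory is updated,
$$(L+1)\,z(k)\le(h+\gamma\sigma)\,\mathbf 1[k\le e_{b,i}]+L\,u'(k). \tag{8}$$
By induction and Lemma 5(b), $u'(k)\le\psi(k)+\eta$. There are three cases.

*Case 1: $e_{b,0}<k\le e_{b,i}$.* Lemma 5(a) gives $k\in I'_{b,i}$. By induction and (6), $u'(k)\le h-\sigma\eta/2$. Since $\gamma=L\eta/2$, the terms containing $\sigma$ cancel in (8), and $z(k)\le h$. Now $h=\psi(k)$ on $I_{b,i}$, and $h\le\psi(k)-\eta$ to its left.

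*Case 2: $k\le e_{b,0}$.* Here $h\le\psi(k)-4L\eta$. So (8) gives
$$(L+1)\,z(k)\le(L+1)\psi(k)-\tfrac52L\eta\le(L+1)(\psi(k)-\eta).$$

*Case 3: $k>e_{b,i}$.* Using $\psi(k)\ge3L\eta$, we obtain
$$(L+1)\,z(k)\le L\psi(k)+L\eta\le(L+1)\psi(k)-2L\eta\le(L+1)(\psi(k)-\eta).$$

This proves (7) in every case. □

The controller thus never exceeds the profile. If its memory is small, some constant policy exceeds the profile by a margin independent of $L$.

**Lemma 7.** *If $m\le KL/4$, there are $c\in C_L$ and $(b,i)$ such that always playing $(b,i)$ from $s(L,c)$ yields the outcome $e_{b,i}$ with probability at least $h_{b,i}+1/(64K)$.*

*Proof.* Draw $(c,b,i)$ uniformly from $\{W+1,\dots,2W\}\times[K]\times[L]$. Until it stops, the policy visits the positions $c_L=c$ and $c_{t-1}=c_t-2^{L-t+i}$. By Lemma 5(a), the level $e_{b,i}$ is the same along this path. The probability of obtaining it is
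$$h_{b,i}+\gamma\sum_{t=1}^L\theta(1-\theta)^{L-t}\,\sigma_t(c_t,b,i). \tag{9}$$
For fixed $t$, the map $(c,b,i)\mapsto(c_{t-1},b,i)$ is injective. In layer $t-1$, at most $2Wm$ triples consist of a position and an action favored there. By (6),
$$\Pr\big(\sigma_t(c_t,b,i)=0\big)\le\frac{2Wm}{WKL}\le\frac12.$$
Also, $(1-\theta)^L=(1+1/L)^{-L}\le1/2$. The second term of (9) therefore has expectation at least
$$\frac\gamma2\big(1-(1-\theta)^L\big)\ge\frac\gamma4=\frac1{64K}.$$
Some triple attains at least this value. □

**Proposition 1.** *Let $K,L\ge1$, $\beta\in[3/4,1)$ and $\varepsilon<\kappa\beta^{L+2}/(128K)$. In the above ORMDP, which has $3K4^L$ levels, every $(\tau,\varepsilon)$-optimal controller has more than $KL/4$ memory states.*

*Proof.* Suppose that $m\le KL/4$. Take $s=s(L,c)$ and $k=e_{b,i}$ from Lemma 7. Since $\psi(k)=h_{b,i}$, Lemma 6 and (5) give
$$V(s,k)-U(s,k)\ge\frac{\beta^{L+1}}{64K}.$$
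By Lemma 2, the corresponding state $s^+$ has $V(s^+,k)=1-\tau$ and $U(s^+,k)<1-\tau-\varepsilon$. This contradicts (1). □

It remains to choose $K$ and $L$. The number of levels $n$ is now arbitrary again.

**Theorem 2.** *Let $\tau\in(0,1)$ and $\kappa=\min\{\tau,1-\tau\}$. For all $n\ge1$, $\beta\in[3/4,1)$ and $0<\varepsilon\le\kappa/320$,*
$$2^{-15}\kappa\,\Lambda\ \le\ M_\tau(n,\beta,\varepsilon)\ \le\ 10\,\Lambda.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, put
$$H=\frac1{1-\beta}\ge4,\qquad K_0=\Big\lfloor\frac{\kappa}{320\varepsilon}\Big\rfloor\ge\frac\kappa{640\varepsilon}.$$
If $L\le H/4$, then $\beta^L\ge1-L/H\ge3/4$, so $\beta^{L+2}\ge27/64>2/5$. Proposition 1 therefore gives $M_\tau>KL/4$ whenever
$$1\le K\le K_0,\qquad1\le L\le H/4,\qquad3K4^L\le n.$$

If $n<12$, the bound $M_\tau\ge1$ suffices. If $12\le n<12K_0$, take $K=\lfloor n/12\rfloor$ and $L=1$, which gives $M_\tau>n/96\ge\Lambda/96$.

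Otherwise, the number $\nu=n/(3K_0)$ is at least $4$ and at least $2\varepsilon n$, so $\nu\ge2+\varepsilon n$. Take $K=K_0$ and
$$L=\min\{\lfloor H/4\rfloor,\lfloor\log_4\nu\rfloor\}\ge\tfrac18\min\{H,\log_2(2+\varepsilon n)\}\ge\frac{\varepsilon\Lambda}8.$$
Then $M_\tau>KL/4\ge\kappa\Lambda/20480>2^{-15}\kappa\Lambda$. □

The lower bound also holds for controllers that may consult a clock for free. Indeed, every run from an added state $s^+$ that reaches layer $t$ does so at the same time $L+1-t$.

## 5 SOLVING METHOD

The controller with logarithmic memory can be computed without solving one MDP per level. It suffices to run (4), storing each function as a list of steps. Let $N$ be the number of triples $(s,a,s')$ with $T(s,a,s')>0$.

**Proposition 2.** *Let $0<\varepsilon\le1/2$, $D=\lceil\log_2(2+\varepsilon n)\rceil$ and $m=5D/\varepsilon$. A deterministic controller with at most $m$ memory states, which is $(\tau,2\varepsilon)$-optimal for every $\tau$, can be computed in*
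$$O\Big(\frac{\log(1/\varepsilon)}{1-\beta}\;N\,m\,\big(D^2+\log(Nm)\big)\Big)$$
*arithmetic operations.*

*Proof.* Stop (4) at $t=\lceil\ln(1/\varepsilon)/(1-\beta)\rceil$. Lemma 4 gives $x_t\le Bx_t$ and $x_t\ge V-2\varepsilon$, so Lemma 1 provides the controller. Its actions are recorded during one further application of $B$, and each memory update is a binary search in a list of steps. For order $\tau$ and initial state $s$, its initial target is the largest $k$ with $x_t(s,k)\ge1-\tau-2\varepsilon$.

Consider one iteration in a state $s$ with $N_s$ outgoing triples. The rewards and the successors' lists contribute $O(N_sm)$ breakpoints. Sort them and scan them in order, keeping the values of the actions in a heap. This computes $(Bx)(s,\cdot)$ in $O(N_sm\log(Nm))$ operations.

We then apply (2). Within one step of its argument, $y$ can drop only at a level whose rank exceeds those of all earlier levels of that step. There are at most $D+1$ such levels, and they can be listed in $O(D)$ operations. One pass from left to right therefore computes $y$, multiplying the number of steps by at most $D+1$. A symmetric pass from right to left computes the maximum in (2). The two passes cost $O(N_smD^2)$. Summing over states and iterations gives the bound. □

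For comparison, running value iteration separately for all levels costs order $Nn$ per iteration. Here the factor $n$ is replaced by $1/\varepsilon$ times logarithmic factors.

## 6 CONCLUSION

Quantile optimality in ORMDPs depends on the initial state, and we have measured the memory needed to serve all initial states with one controller. For $\beta\ge3/4$, exact optimality requires $n-1$ memory states in the worst case. For a fixed quantile order and a small tolerance $\varepsilon$, the requirement becomes $\Theta(\Lambda)$. Randomization saves at most a constant factor in this worst case, as does serving that one order instead of all orders.

Two questions remain. Our construction has up to $2^{O(n\log^2n)}$ states, and we do not know whether less memory suffices when the MDP has size polynomial in $n$. The lower bound also assumes $\varepsilon\le\min\{\tau,1-\tau\}/320$, which leaves open the growth in $n$ for larger tolerances.

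## REFERENCES

[1] M. Akian, S. Gaubert, and A. Lakhoua, 'The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis', *SIAM J. Control Optim.*, **47**(2), (2008).

[2] G. Cormode and P. Veselý, 'A tight lower bound for comparison-based quantile summaries', in *PODS*, (2020).

[3] H. Gilbert, P. Weng, and Y. Xu, 'Optimizing quantiles in preference-based Markov decision processes', in *AAAI*, (2017).

[4] A. Górkiewicz and A. Karczmarz, 'On incremental approximate shortest paths in directed graphs', arXiv:2502.10348, (2025).

[5] J.L. Hau, E. Delage, E. Derman, M. Ghavamzadeh, and M. Petrik, 'Q-learning for quantile MDPs: A decomposition, performance, and convergence analysis', arXiv:2410.24128, (2024).

[6] J.L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik, 'On dynamic programming decompositions of static risk measures in Markov decision processes', in *NeurIPS*, (2023).

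[7] X. Li, H. Zhong, and M.L. Brandeau, 'Quantile Markov decision processes', *Operations Research*, **70**(3), (2022).

[8] A. Marthe, A. Garivier, and C. Vernade, 'Beyond average return in Markov decision processes', in *NeurIPS*, (2023).

[9] S. McCauley, B. Moseley, A. Niaparast, H. Niaparast, and S. Singh, 'Incremental approximate single-source shortest paths with predictions', in *ICALP*, (2025).

[10] M.L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[11] M. Randour, J.-F. Raskin, and O. Sankur, 'Percentile queries in multi-dimensional Markov decision processes', arXiv:1410.4801, (2014).

[12] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, 'Medians and beyond: new aggregation techniques for sensor networks', in *SenSys*, (2004).

[13] P. Weng, 'Ordinal decision models for Markov decision processes', in *ECAI*, (2012).

[14] L. Xia and J. Pan, 'Markov decision processes with value-at-risk criterion', arXiv:2507.22355, (2025).
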